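# ONLINE FRACTIONAL PACKING WITH NESTED PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-augmented knapsack algorithms are given a prediction of a hindsight quantity, such as the critical value of the offline optimum. When the future is uncertain, even an ideal learner can supply only the conditional distribution of that quantity. We determine how much such forecasts lose against the optimal online policy in online fractional packing, under arbitrary correlations and side information. Forecasts may be nested $k$ times, with each round predicting any functions of the input and of the earlier forecasts. For unit values in $[L,U]$, the optimal ratio is

$$\frac{\ln (U/L)}{k+1}\pm O(\ln\ln (U/L)),$$

and a constant ratio requires $\Theta(\ln(U/L))$ rounds. In particular, knowing the full conditional law of the input at every step improves the prediction-free bound by only a factor of about two. Our lower bounds hold even for algorithms that know the underlying distribution. The matching algorithm uses one forecast per resource per round, and its forecast errors do not compound across rounds. For a single knapsack, we also show that forecasts of the critical value give ratio $\Theta(\sqrt{\ln(U/L)})$.

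## 1 INTRODUCTION

In the online fractional knapsack problem (OFKP), divisible items arrive in sequence and compete for a fixed capacity. With unit values in $[L,U]$ and $R=U/L$, the optimal competitive ratio is $1+\ln R$ (Sun et al., 2021). The version with many resources, online fractional packing, models routing, network revenue management and hypergraph matching. Its ratio is also $\Theta(1+\ln R)$.

The paper *Online Fractional Knapsack with Predictions*, developed further by Daneshvaramoli et al. (2025), shows that one predicted number reduces the ratio of OFKP to 2. That number is the *critical value* $\hat v$, the lowest unit value used by the offline optimum. The result supports a common design: compute a statistic in hindsight on past instances, train a model to predict it, and give the model's output to an online algorithm.

This design has a limit that more training data cannot remove. The available features rarely determine the future, so the ideal model outputs a conditional expectation or distribution. The appropriate benchmark is then the best online policy that sees the same features. We ask whether some choice of prediction target approaches this benchmark, and if none does, how many rounds of relabeling and retraining are needed.

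The closest results are upper bounds. Chen & Goldberg (2018) show that $k$ nested conditional expectations approximate a normalized optimal stopping problem within an additive $1/(k+1)$. Cetin et al. (2025) use nested gradient steps to solve stochastic packing within an additive $\epsilon T$, for horizon $T$. To our knowledge, no lower bound that grows with the problem parameters was known for all packing methods of a given nesting depth.

Let $\Gamma_k$ be the worst-case ratio between the optimal online policy and the best policy that uses forecasts of depth $k$. Our main result determines it.

**Theorem 1.1.** *For all $k\ge0$ and $R\ge16$, with absolute implied constants,*

$$\Gamma_k(R)=\frac{\ln R}{k+1}\pm O(\ln\ln R)\qquad\text{and}\qquad \Gamma_k(R)=\Theta\Big(1+\frac{\ln R}{k+1}\Big).$$

*If the input is also limited to $m\ge\ln R$ resources and $T$ stages, then for $k\ge1$,*

$$\Gamma_k(R,m,T)=\Theta\Big(1+\frac{\min\{\ln R,\ \ln m,\ T\}}{k}\Big).$$

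Thus no hindsight statistic, however detailed, does for uncertain packing problems what an exact critical value does for one knapsack. On the other hand, $O(\epsilon^{-2}\ln(R/\epsilon))$ rounds give ratio $1+\epsilon$, for every horizon and every number of resources.

The main new technique is *masking*. It mixes the items of a hard instance with decoys, so that the resulting item sequence is independent of the original one. One round of forecasting is then spent just to learn which items are genuine. We make each application cost only a constant factor in the number of resources, so masking can be repeated logarithmically many times.

## 2 PROBLEM FORMULATION, PRELIMINARIES, AND PREDICTION MODEL

### 2.1 ONLINE FRACTIONAL PACKING PROBLEM

There are $m$ resources of capacity 1. At stage $t\in[T]$, a finite, possibly empty list $B_t$ of items arrives. Item $e$ has reward $r_e>0$ and a nonzero weight vector $a_e\in[0,1]^m$. The algorithm irrevocably accepts a fraction $x_e$ of each item in $B_t$. The offline optimum is

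$$\mathrm{OPT}=\max\Big\{\sum_e r_ex_e\ :\ \sum_e x_ea_e\le\mathbf 1,\ \ 0\le x_e\le1\Big\}.$$

Unit values are bounded in the sense that

$$L\|a_e\|_1\le r_e\le U a_{e,i}\quad\text{whenever }a_{e,i}>0.\tag{1}$$

For $m=1$ this is the usual assumption for OFKP. Fractional matching with hyperedges of size at most $d$ satisfies (1) with $R=d$.

### 2.2 PRIOR RESULTS: COMPETITIVE ALGORITHMS WITHOUT PREDICTION

**Lemma 2.1.** *There is a deterministic online algorithm `TA` such that, on every input:*

*(a) if $m=1$, then $\mathrm{OPT}\le(1+\ln R)\,\mathrm{TA}$ (Sun et al., 2021);*

*(b) for any $m$, $\mathrm{OPT}\le(1+2\ln(1+R))\,\mathrm{TA}$.*

Part (b) is the exponential pricing method of Awerbuch et al. (1993) and Buchbinder & Naor (2009). Appendix A.3.1 verifies the constant.

### 2.3 PREDICTION MODEL

An *environment* consists of a finite probability space with no null outcomes, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, and $\mathcal F_t$-measurable batches $B_t$. The $\sigma$-field $\mathcal F_t$ describes everything observable at stage $t$, including side information. A *policy* makes $\mathcal F_t$-measurable decisions at stage $t$ and is feasible on every outcome. Let $\mathrm{ON}$ be the largest expected reward of a policy.

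A *label* is a random variable $Y$. Its *forecast* at stage $t$ is $\mathbb E[Y\mid\mathcal F_t]$.

**Prediction Model I (Nested Forecasts).** *Define*

$$\mathcal F^0_t=\sigma(B_1,\dots,B_t),\qquad \mathcal F^{k+1}_t=\sigma\big(\mathbb E[Y\mid\mathcal F_s]\ :\ s\le t,\ Y\text{ is }\mathcal F^k_T\text{-measurable}\big).$$

*A policy has depth $k$ if it is adapted to $(\mathcal F_t^k)_t$. Let $\mathrm{ON}_k$ be the largest expected reward of such a policy.*

We have $\mathcal F_t^k\subseteq\mathcal F_t^{k+1}\subseteq\mathcal F_t$. We define $\Gamma_k$ as the supremum of $\mathrm{ON}/\mathrm{ON}_k$ over environments with the indicated parameters.

A depth-$k$ policy may be designed with full knowledge of the environment and may use any number of labels. Its only restriction is that side information reaches it through forecasts. Randomization adds nothing, since fractional decisions can be averaged.

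Depth 1 supplies the conditional law of the entire input at every stage. It therefore covers forecasts of critical values, dual prices, frequencies and hindsight-optimal actions. If $\mathcal F_1$ determines the input, forecasts become the usual perfect predictions and $\mathrm{ON}=\mathbb E[\mathrm{OPT}]$.

**Prediction Model II (Interval Forecasts).** *In place of a forecast $\pi>0$ at stage $t$, the algorithm receives an $\mathcal F_t$-measurable number $\hat\pi\in[\pi,\eta\pi]$, where $\eta\ge1$ is known.*

**Prediction Model III (Critical-Value Forecasts).** *Here $m=1$. The algorithm sees the items and, at each stage, the conditional law of $\hat v$ given $\mathcal F_t$. We set $\hat v=0$ when the total weight is below 1.*

## 3 ALGORITHMS WITH NESTED FORECASTS

### 3.1 LOWER BOUND RESULTS

The first bound has the correct order at every depth. The second has the correct leading constant.

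**Theorem 3.1.** *For all $T\ge1$ and $0\le k\le T/16$, there is an environment with $T$ stages, at most $12^T$ resources, unit rewards and 0/1 weights in which $\mathrm{ON}\ge T$ and $\mathrm{ON}_k\le16k+2$.*

**Theorem 3.2.** *For all $k\ge0$ and $R\ge16$,*

$$\Gamma_k(R)\ge\frac{\ln R}{k+1}-21\ln\ln R-4.$$

*Proof Sketch.* Start with an environment that is hard at depth $k$. At each stage, offer every item that could have arrived, bundled with new resources. Side information shows how to place the genuine items safely on these resources. Every other item is likely to use a hidden bottleneck, so these items earn little. The new environment is then almost as hard at depth $k+1$. Full proofs are in Appendices A.2, A.3.2 and A.3.3. □

Both ratios persist when items arrive singly. Spread each batch over a fixed number of steps, keeping $\mathcal F_t$ constant during them. This preserves $\mathrm{ON}$. By induction on $k$, the depth-$k$ information during these steps is contained in $\mathcal F^k_t$.

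### 3.2 FORECAST-BASED ALGORITHMS

**`NPA`:** *A nested-prediction algorithm.* `NPA` runs $N$ virtual passes over the input simultaneously. A pass may exceed the capacities. Let $S^j\in\mathbb R^m$ be the final load of pass $j$. Given a base label $Y>0$, the labels for pass $j$ are

$$Y^j_i=Y\exp\big(\beta(S^1_i+\dots+S^{j-1}_i)\big),\qquad i\in[m].\tag{2}$$

Each pass thus avoids resources that the earlier passes are expected to overload.

---

**Algorithm 1** `NPA`

1. **input:** $N$, $\beta>0$, $W\ge1$, multipliers $\lambda_1,\dots,\lambda_N$.
2. Set the loads $z^1,\dots,z^N\in\mathbb R^m$ to 0.
3. At stage $t$, receive $\pi^j_{t,i}=\mathbb E[Y_i^j\mid\mathcal F_t]$ for all $i,j$. For each $e\in B_t$ in turn:
   - For each $j$, let $y_e^j$ maximize $\lambda_jr_ey-\beta^{-1}\sum_i\pi^j_{t,i}\exp(\beta(z_i^j+ya_{e,i}))$ over $y\in[0,1]$. Add $y_e^ja_e$ to $z^j$.
   - Let $\bar y_e$ and $\bar z$ be the averages of $y^j_e$ and $z^j$ over $j$.
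   - If $\bar z_i\le W$ for every $i$ with $a_{e,i}>0$, set $x_e=\bar y_e/W$. Otherwise set $x_e=0$.

---

We use two configurations.

| Configuration | Base label $Y$ | Passes $N$ | Size parameter $Q$ |
|---|---|---|---|
| (i), for $k\ge0$ | the constant $U$ | $k+1$ | $R$ |
| (ii), for $k\ge1$ | $\mathrm{OPT}$ | $k$ | $m(1+2\ln(1+R))$ |

In (ii), $Y$ vanishes only on inputs with no items, where there is nothing to decide. Pass $j$ has depth $j-1$ in (i) and depth $j$ in (ii), so `NPA` has depth $k$ in both. The scalars $\lambda_j$ are calibrated to the environment. Write $f(\xi)=\xi+6\ln\xi+6$.

**Theorem 3.3.** *In either configuration, there are parameters for which*

$$\mathrm{ON}\le f\Big(2+\frac{\ln Q}{N}\Big)\,\mathbb E[\mathrm{NPA}].$$

*If $0<\epsilon\le1/3$ and $N\ge\epsilon^{-2}\ln(1+Q/\epsilon)$, there are parameters for which $\mathbb E[\mathrm{NPA}]\ge(1-3\epsilon)\mathrm{ON}$.*

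*Proof Sketch.* Choose $\lambda_j$ so that pass $j$ earns $\mathrm{ON}$ in expectation. The benchmark is itself online, so the tower property lets us replace forecasts by labels when comparing against it. As a result, each pass multiplies an exponential potential by a bounded factor, and the average of the passes is rarely overloaded. The full proof is in Appendix A.3.4. □

When there are few stages, backward induction is enough.

**Lemma 3.4.** *In every environment, $\mathrm{ON}\le\lceil T/(k+1)\rceil\,\mathrm{ON}_k$.*

*Proof.* Split the stages into $\lceil T/(k+1)\rceil$ intervals of length at most $k+1$. Keep the interval in which the optimal policy earns the most, and let $t_1$ be its last stage.

Let $V_t(b)$ be the optimal conditional reward from stages $t,\dots,t_1$ with remaining capacity $b$. Then $V_{t_1}(b)$ depends only on $B_{t_1}$. For $t<t_1$, the value and an optimal decision are determined by $b$, by $B_t$, and by the function $b'\mapsto\mathbb E[V_{t+1}(b')\mid\mathcal F_t]$. By induction they are $\mathcal F_t^{t_1-t}$-measurable. So an optimal policy for this interval has depth $k$. □

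*Proof of Theorem 1.1.* Theorem 3.3 and Lemma 3.4 give all the upper bounds. Here $\ln Q=O(\ln m)$ in configuration (ii), because $m\ge\ln R$.

Theorem 3.2 gives the first lower bound. The environment of Theorem 3.1 with $T'$ stages satisfies (1) with $U=1$ and $L=12^{-T'}$. Take the largest $T'$ allowed by the limits on $R$, $m$ and $T$. Then $\Gamma_k\ge\max\{1,T'/(16k+2)\}$, a bound that holds trivially when $T'=0$ or $k>T'/16$. This gives the other two lower bounds. □

## 4 ALGORITHMS WITH WEAKER FORECASTS

### 4.1 INTERVAL FORECASTS

Run `NPA` with $\hat\pi$ in place of $\pi$, and define the labels (2) from the passes actually executed.

**Theorem 4.1.** *In Model II, in either configuration, there are parameters for which*

$$\mathrm{ON}\le\eta\, f\Big(2+\frac{\ln(\eta Q)}N\Big)\,\mathbb E[\mathrm{NPA}].$$

The proof is in Appendix A.3.4. The factor $\eta$ is paid once, whatever the depth.

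`NPA` is feasible for arbitrary positive forecasts, so the mixing rule used for OFKP applies. Playing $\gamma x^{\mathrm{NPA}}+(1-\gamma)x^{\mathrm{TA}}$ multiplies the ratio above by at most $1/\gamma$. The mixture is also $(1+2\ln(1+R))/(1-\gamma)$-competitive on every input.

### 4.2 CRITICAL-VALUE FORECASTS

**Theorem 4.2.** *In Model III, the optimal ratio against $\mathrm{ON}$ is $\Theta(1+\sqrt{\ln R})$. The upper bound needs only $\mathbb E[\hat v\mid\mathcal F_t]$ and no knowledge of the environment.*

*Proof Sketch.* Run `TA` on an interval that moves with the forecast. Items above this interval have small total weight, because each unit of them forces the forecast up by a large factor. For the lower bound, we use valuable items that are too light to change $\hat v$. The full proof is in Appendix A.3.5. □

For comparison, configuration (ii) with $m=k=1$ has ratio $O(\ln\ln R)$. Under uncertainty, the critical value is therefore not the best number to forecast, even for one knapsack.

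## 5 CONCLUSION

For online fractional packing, $k$ rounds of ideal forecasting divide the classical logarithmic ratio by $k+1$, and no choice of labels does asymptotically better. These results concern the information carried by forecasts. We do not bound the samples or the time needed to learn them. Whether the factor $\epsilon^{-2}$ in the depth for ratio $1+\epsilon$ can be reduced remains open.

## REFERENCES

- *Online Fractional Knapsack with Predictions.* Anonymous manuscript.
- M. Akan and B. Ata. Bid-price controls for network revenue management: martingale characterization of optimal bid prices. *Math. Oper. Res.*, 2009.
- B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.
- Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.
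- S. Cetin, Y. Chen and D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.
- Y. Chen and D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- M. Daneshvaramoli, H. Karisani, A. Lechowicz, B. Sun, C. Musco and M. Hajiesmaili. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. *ICML*, 2025.
- D. Hoover and H. J. Keisler. Adapted probability distributions. *Trans. AMS*, 1984.
- F. Jamshidian. The duality of optimal exercise and domineering claims. *Stochastics*, 2007.
- T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- S. Plotkin, D. Shmoys and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 1995.
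- R. T. Rockafellar and R. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 1991.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman and D. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *SIGMETRICS*, 2021.
- A. Vera and S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Management Science*, 2021.

# A APPENDIX

## A.1 RELATED WORK

**Learning from hindsight.** The Bayes selector (Vera & Banerjee, 2021) and the surrogate policy of hindsight learning (Sinclair et al., 2023) have depth 1. Sinclair et al. and Cetin et al. (2025) discuss the suboptimality of these particular rules. Kesselheim et al. (2026) use posterior matching to obtain logarithmic ratios against the offline optimum under correlated priors. Progressive hedging (Rockafellar & Wets, 1991) alternates hindsight optimization with conditional averaging, so each iteration adds one level of depth. Our lower bounds apply to every packing rule built in these ways.

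**Nested conditional expectations.** The hierarchy in Model I is a version of the rank hierarchy of Hoover & Keisler (1984), who showed that their hierarchy is strict. Chen & Goldberg (2018) studied the trade-off between nesting depth and accuracy. Their lower bound concerns their own expansion. They and Cetin et al. (2025) also bound simulation costs, which we do not.

**Borrowed techniques.** `NPA` combines online exponential prices with the averaging of multiplicative-weights iterates (Plotkin et al., 1995). Martingale prices appear in Akan & Ata (2009). Our base instances follow the shrinking-set argument of Azar et al. (1995). The set families used in masking are standard designs, as in Nisan & Wigderson (1994). Dividing values by a martingale, as in Appendix A.3.5, is familiar from multiplicative duality (Jamshidian, 2007).

## A.2 MASKING AN ENVIRONMENT

Call an environment *unit* if:

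- every reward is 1;
- every item has weight 1 on some resource;
- some policy accepts one whole item at every stage.

A unit environment with $T$ stages has $\mathrm{ON}\ge T$. Let $\mathcal B_t$ be the set of possible values of $B_t$. The environment has *width* $s$ if $|\mathcal B_t|\le e^s$ for all $t$.

A *mask* of a unit environment $E$ is an environment $\tilde E$ of the following form.

1. Draw finitely many independent coins $\omega$, independently of $E$. Replace stage $t$ by steps $(t,1),\dots,(t,K)$. Each coin belongs to one step.
2. The batch at $(t,i)$ contains an item $(B,e,P)$ for every $B\in\mathcal B_t$, every $e\in B$, and every *pattern* $P$ for $B$. Patterns are sets of new resources, determined by $B$ and the coins of earlier steps. The item has reward 1, weights $a_e/K$ on the old resources, and weight 1 on each resource in $P$.
3. The record $H_{t,i}$ consists of $B_1,\dots,B_t$, all coins of earlier steps, and a subset of the current coins selected by $B_t$. The filtration is $\tilde{\mathcal F}_{t,i}=\sigma(\mathcal F_t,H_{t,i})$.

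An item is *genuine* if $B=B_t$, and is a *decoy* otherwise. The item sequence of $\tilde E$ is a function of $\omega$ alone.

**Lemma A.1.** *Suppose every policy for $\tilde E$ earns at most $\Delta$ in expectation from decoys. Then, for all $k\ge0$,*

$$\mathrm{ON}_{k+1}(\tilde E)\le K\cdot\mathrm{ON}_k(E)+\Delta.$$

*Proof.* Define the filtration $\mathcal G^k_{t,i}=\sigma(\mathcal F_t^k,H_{t,i})$. We first show that

$$\tilde{\mathcal F}^{k+1}_{t,i}\subseteq\mathcal G^k_{t,i}.\tag{3}$$

Every atom of $\tilde{\mathcal F}_{t,i}$ is a product $A\times C$. Here $A$ is an atom of $\mathcal F_t$, and $C$ is the set of coin outcomes consistent with the record. For any function $h$ of the coins and any label $Y$ of $E$, independence gives

$$\mathbb E[h(\omega)Y\mid\tilde{\mathcal F}_{t,i}]=\mathbb E[h(\omega)\mid C]\cdot\mathbb E[Y\mid\mathcal F_t].\tag{4}$$

The first factor is a function of $H_{t,i}$.

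For $k=0$, the labels that generate $\tilde{\mathcal F}^1$ depend only on $\omega$. So (4) with $Y=1$ proves (3).

For $k\ge1$, assume (3) at $k-1$. Each label that generates $\tilde{\mathcal F}^{k+1}$ is then a finite sum of products $h(\omega)Y$ with $Y$ measurable in $\mathcal F_T^{k-1}$. The second factor in (4) is $\mathcal F_t^k$-measurable, which proves (3) at $k$.

Now take a depth-$(k+1)$ policy $\tilde x$ for $\tilde E$ and fix $\omega$. For $e\in B_t$, define

$$x_e=\frac1K\sum_{i=1}^K\sum_P\tilde x_{(t,i),(B_t,e,P)}.$$

With $\omega$ fixed, each $H_{t,i}$ is a function of $B_1,\dots,B_t$. By (3), $x_e$ is $\mathcal F_t^k$-measurable.

The vector $x$ respects the old capacities because $\tilde x$ does. This also forces $x_e\le1$, since $e$ has a weight equal to 1. So $x$ is a depth-$k$ policy for $E$, and genuine items earn at most $K\cdot\mathrm{ON}_k(E)$ in expectation given $\omega$. Average over $\omega$ and add the decoys. □

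## A.3 PROOFS

### A.3.1 PROOF OF LEMMA 2.1(b)

Let $c=\ln(1+R)$, and price a resource with load $z$ at $p(z)=L(e^{cz}-1)$. Increase $x_e$ continuously while $x_e<1$ and $r_e>\sum_ia_{e,i}p(z_i)$. Since $p(1)=U$, condition (1) ensures feasibility.

We have $p'=c(p+L)$. So the sum of the prices grows at rate at most $c(r_e+L\|a_e\|_1)\le2cr_e$, and the final price vector $\mathbf p$ satisfies $\|\mathbf p\|_1\le2c\,\mathrm{TA}$. Every item with $r_e>a_e\cdot\mathbf p$ was accepted in full. Hence

$$\mathrm{OPT}\le\sum_e(r_e-a_e\cdot\mathbf p)_++\|\mathbf p\|_1\le(1+2c)\,\mathrm{TA}.\qquad\square$$

### A.3.2 PROOF OF THEOREM 3.1

**Base environment.** The resources are the leaves of a complete binary tree of depth $T$. A uniformly random leaf $\zeta$ is revealed in $\mathcal F_1$. Stage $t$ offers two items of reward 1, one for each child of the depth-$(t-1)$ ancestor of $\zeta$. Each item uses all leaves below its child.

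The items that avoid $\zeta$ are pairwise disjoint, so the environment is unit. It has width $T$. Given $\mathcal F_t^0$, each current item contains $\zeta$ with probability $1/2$. The load on $\zeta$ is at most 1, so $\mathrm{ON}_0\le2$.

**The mask.** Let $E$ be a unit environment with $T$ stages and width $s\ge T$. We use $K=1$. Let $\ell$ be a power of two with $64s<\ell\le128s$. For each $t$, choose sets $J_B\subseteq[\ell]$, indexed by $B\in\mathcal B_t$, such that

$$|J_B\setminus J_{B'}|\ge\ell/8\qquad(B\ne B').\tag{5}$$

Such sets exist. For uniformly random sets, Hoeffding's inequality bounds the failure probability of an ordered pair by $e^{-\ell/32}<e^{-2s}$.

The new resources are the leaves of $\ell$ complete 4-ary trees of depth $T$. The children of a node are indexed by $\{0,1\}^2$. *Side $b$* of a node is the set of leaves below its children $(b,0)$ and $(b,1)$.

At stage $t$ there is an ordered list of $\ell$ active nodes of depth $t-1$, starting with the roots. The coins of the stage are fair bits $b_1,\dots,b_\ell$ and $d$. To form the next list, keep the first half of the list if $d=0$ and the second half if $d=1$. Then replace each kept node $j$ by its children $(b_j,0)$ and $(b_j,1)$, in that order.

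A pattern for $B$ is a union of one side of each active node $j\in J_B$, and all such unions are offered. The record reveals $b_j$ for $j\in J_{B_t}$.

**The mask is unit.** Let $e_t$ be the whole item accepted at stage $t$ in $E$. Accept $(B_t,e_t,P)$, where $P$ uses side $1-b_j$ for each $j\in J_{B_t}$. The old loads are unchanged. All later active nodes lie within the sides $b_j$, so the chosen patterns are disjoint.

**Decoys earn at most 16.** Choose $\zeta$ uniformly from the $\ell$ leaves that are active after stage $T$. Let $p_t$ be the position of its ancestor in the list at stage $t$, and let $d_t$ be the bit $d$ of that stage. Then

$$p_t=d_t\ell/2+\lceil p_{t+1}/2\rceil.\tag{6}$$

By backward induction, $p_t$ is uniform on $[\ell]$. It depends only on $d_t,\dots,d_T$ and $p_{T+1}$, so it is independent of $\tilde{\mathcal F}_t$ and the current bits $b_j$ jointly.

A decoy for $B$ contains $\zeta$ if $p_t=j\in J_B\setminus J_{B_t}$ and its pattern uses side $b_j$ of node $j$. This bit is unrevealed. By (5), the decoy contains $\zeta$ with conditional probability at least $1/16$. The load on $\zeta$ is at most 1, so every policy earns at most 16 in expectation from decoys.

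**The width grows by a constant factor.** A batch is determined by the active list, which is always ordered from left to right. By (6), the ancestors of this list $h$ levels higher occupy a dyadic block of $\max\{1,\ell/2^h\}$ positions. So the list has at most $\ell+T$ proper ancestors.

We can describe the list from the roots down. There are at most $\ell$ choices for the block of roots. Each proper ancestor continues through either one child or one pair of children, with the case fixed by its depth. This gives at most four choices per ancestor. The number of lists is therefore at most

$$\ell\,4^{\ell+T}\le e^{2\ell+2T}\le e^{258s}.$$

**Iteration.** Apply the mask $k$ times to the base environment. After $j$ applications it has width $258^jT$. Lemma A.1 gives $\mathrm{ON}_k\le2+16k$, while $\mathrm{ON}\ge T$. All weights remain 0 or 1. The number of resources is at most

$$2^T+\sum_{j<k}128\cdot258^j\,T\,4^T\le T\,4^T\,258^k\le\big(8\cdot258^{1/16}\big)^T\le12^T.\qquad\square$$

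### A.3.3 PROOF OF THEOREM 3.2

Fix integers $q\ge2$ and $K\ge1$, and put

$$M=\lceil q\,e^{K/(q-1)}\rceil,\qquad D=8q^3K\lceil\ln M\rceil.$$

**Eliminations.** An *elimination* starts with $M$ resources arranged in a circle and lasts $K$ steps. Suppose $M_i$ resources survive at the start of step $i$. The *candidates* are the $M_i$ arcs of $\lceil M_i/q\rceil$ consecutive survivors. A coin selects one candidate uniformly, and its resources cease to be survivors.

The numbers $M_i$ are deterministic and satisfy $M_{i+1}+q>(1-1/q)(M_i+q)$. Since $(1-1/q)^{-1}\le e^{1/(q-1)}$, some resource survives all $K$ steps. Let $\zeta$ be a uniformly random final survivor.

At each step, all current survivors are equally likely to be removed. So, given the coins before step $i$, the resource $\zeta$ is uniform on the current survivors. Consequently,

$$\text{each candidate at step }i\text{ contains }\zeta\text{ with conditional probability at least }1/q.\tag{7}$$

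**Base environment.** Run one elimination, with all its coins revealed in $\mathcal F_1$. At stage $i$, offer each candidate as an item with reward 1 and weight 1 on its resources. The removed arcs are disjoint, so the environment is unit. It has $K$ stages and width $D$. By (7), $\mathrm{ON}_0\le q$.

**The mask.** Let $E$ be unit, with $T$ stages and integer width $s\ge1$. Put $p=4q^2s$. For each $t$, choose functions $g_B:[p]\to[2q]$, indexed by $B\in\mathcal B_t$, such that any two agree in at most $p/q$ places. For random functions, Hoeffding's inequality bounds the failure probability of a pair by $e^{-p/(2q^2)}=e^{-2s}$. There are fewer than $e^{2s}$ pairs, so such functions exist. Let $I_B$ be the graph of $g_B$.

For stage $t$, create independent eliminations on new resources, indexed by $[p]\times[2q]$. They run during steps $(t,1),\dots,(t,K)$. A pattern for $B$ is a union of one current candidate from each elimination outside $I_B$, and all such unions are offered. The record reveals the current coins of the eliminations outside $I_{B_t}$.

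**The mask is unit.** Every pattern is nonempty. At each step $(t,i)$, accept the copy of $e_t$ whose pattern consists of the arcs about to be removed. These patterns are disjoint. Together, the $K$ copies put weight $a_{e_t}$ on the old resources.

**Decoys.** Consider the $p$ resources $\zeta$ belonging to the eliminations in $I_{B_t}$. Their total capacity is $p$. A decoy uses a candidate in at least $p(1-1/q)$ of these eliminations, whose current and future coins are unrevealed.

By (7), each unit of a decoy puts conditional expected load at least $p(q-1)/q^2$ on these $p$ resources. So the decoys of stage $t$ earn at most $q^2/(q-1)\le q+2$ in expectation. Lemma A.1 yields

$$\frac{\mathrm{ON}_{k+1}(\tilde E)}{TK}\le\frac{\mathrm{ON}_k(E)}T+\frac{q+2}K.$$

The mask has $TK$ stages. After $k$ applications to the base environment, we therefore have

$$\frac{\mathrm{ON}}{\mathrm{ON}_k}\ge\frac K{(k+1)(q+2)}.\tag{8}$$

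**Size.** A masked batch is determined by the earlier coins of $8q^3s$ eliminations, so the mask has width $Ds$. After $j$ applications, the width is $D^{j+1}$ and there are $K^{j+1}$ stages. The next application adds at most $MD^{2j+3}$ resources.

The final environment thus has at most $MD^{2k+2}$ resources. Its nonzero weights lie in $[K^{-k},1]$. It satisfies (1) with $U/L\le MD^{3k+2}$.

**Parameters.** Put $\Lambda=\ln R$ and $\Lambda'=\Lambda-21(k+1)\ln\Lambda$. The theorem is trivial unless $\Lambda\ge8$ and $\Lambda'>4$. Choose $q=\lfloor\Lambda\rfloor$ and $K=\lfloor(q-1)\Lambda'\rfloor$. Then

$$\ln M\le\Lambda'+2\ln\Lambda\le\Lambda-1,\qquad D\le8\Lambda^6\le\Lambda^7.$$

It follows that $\ln(MD^{3k+2})\le\Lambda'+(21k+16)\ln\Lambda\le\Lambda$, so the environment is admissible. Finally, $\Lambda'\le q+2$ implies $K/(q+2)\ge\Lambda'-4$. Substituting into (8) proves the theorem. □

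### A.3.4 PROOF OF THEOREMS 3.3 AND 4.1

We work in Model II. Exact forecasts are the case $\eta=1$. For $\theta\in(0,1)$ and $\delta>0$, set

$$\beta=\frac\theta\eta,\qquad W=\frac\eta\theta\Big(\ln\frac1{1-\theta}+\frac{\ln(1+Q/\delta)}N\Big)\ge1.$$

We will prove

$$\mathbb E[\mathrm{NPA}]\ge(1/W-\delta)\,\mathrm{ON}.\tag{9}$$

**Feasibility.** Just after the last accepted item that uses resource $i$, we have $\bar z_i\le W$. The true load on $i$ is at most $\bar z_i/W\le1$. Also $x_e\le1$, because $W\ge1$.

**Calibration.** Fix passes $1,\dots,j-1$. This fixes the labels and forecasts of pass $j$. The forecasts are positive whenever an item is present, so the objective defining $y_e^j$ is strictly concave. Its maximizer is continuous in $\lambda_j$ and $z^j$. By induction over the items, the expected reward of the pass is continuous in $\lambda_j$.

This reward is 0 at $\lambda_j=0$. For large $\lambda_j$ the pass accepts every item and earns at least $\mathrm{ON}$. Choose $\lambda_j\ge0$ so that it earns exactly $\mathrm{ON}$.

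**The potential.** Let $x^*$ be an optimal policy, with final loads $s_i^*\in[0,1]$. Put $C^j=S^1+\dots+S^j$ and

$$\Phi_j=\mathbb E\Big[Y\sum_i\big(e^{\beta C_i^j}-1+s_i^*\big)\Big].$$

In configuration (i), condition (1) gives $\mathbb E\sum_is_i^*\le\mathrm{ON}/L$. In (ii), we have $\Phi_0\le m\,\mathbb E[\mathrm{OPT}]$, and Lemma 2.1(b) applies with $\mathbb E[\mathrm{TA}]\le\mathrm{ON}$. In both cases,

$$\Phi_0\le Q\cdot\mathrm{ON}.$$

Consider an item $e\in B_t$ in pass $j$. Let $y=y^j_e$, and let $z$ and $z'$ be the loads of the pass before and after $e$. First-order optimality gives

$$\lambda_jr_e(x_e^*-y)\le(x_e^*-y)\sum_ia_{e,i}\,\hat\pi^j_{t,i}\,e^{\beta z_i'}.$$

By convexity, $\beta ya_{e,i}e^{\beta z_i'}\ge e^{\beta z_i'}-e^{\beta z_i}$. Together with $\pi\le\hat\pi\le\eta\pi$, this implies

$$\lambda_jr_e(x_e^*-y)\le\sum_i\pi^j_{t,i}\Big(\eta\,x_e^*a_{e,i}e^{\beta z_i'}-\frac{e^{\beta z_i'}-e^{\beta z_i}}\beta\Big).\tag{10}$$

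The expression in parentheses is $\mathcal F_t$-measurable. In expectation, we may therefore replace $\pi^j_{t,i}$ by its label $Ye^{\beta C_i^{j-1}}$.

Sum (10) over all items and take expectations. The left side is 0 by calibration. On the right, bound $z_i'$ by $S_i^j$ in the first term, and telescope the second. We obtain

$$0\le\eta\,\mathbb E\Big[Y\sum_is_i^*e^{\beta C_i^j}\Big]-\frac{\Phi_j-\Phi_{j-1}}\beta.$$

For $s\in[0,1]$ and $u\ge0$ we have $se^u\le e^u-1+s$, so the first term is at most $\eta\Phi_j$. Hence $(1-\theta)\Phi_j\le\Phi_{j-1}$, and

$$\Phi_N\le(1-\theta)^{-N}Q\cdot\mathrm{ON}.\tag{11}$$

**Discarded items.** The average $\bar y$ has expected reward $\mathrm{ON}$ and final loads $\bar S=C^N/N$. Let $\mathrm{Loss}$ be the sum of $r_e\bar y_e$ over the items that fail the test $\bar z_i\le W$. We claim that

$$\mathrm{Loss}\le Y\sum_i\bar S_i\,\mathbf 1\{\bar S_i>W\}.\tag{12}$$

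In (i), charge each discarded item to a resource on which it failed the test, and use $r_e\le Ua_{e,i}$. In (ii), there is no loss unless $\mu=\max_i\bar S_i$ exceeds $W$. In that case $\bar y/\mu$ is feasible, so $\mathrm{Loss}\le\mu\cdot\mathrm{OPT}$. This proves (12).

The function $u\mapsto u/(e^{\beta Nu}-1)$ is decreasing on $u>0$. Also, our choice of $W$ gives $e^{\beta NW}-1\ge(1-\theta)^{-N}Q/\delta$. By (11) and (12),

$$\mathbb E[\mathrm{Loss}]\le\frac{W\,\Phi_N}{e^{\beta NW}-1}\le W\delta\cdot\mathrm{ON}.$$

Since $\mathbb E[\mathrm{NPA}]=(\mathrm{ON}-\mathbb E[\mathrm{Loss}])/W$, inequality (9) follows.

**Parameters.** Let $\xi=2+\ln(\eta Q)/N$, $\theta=1-1/\xi$ and $\delta=1/(19\eta\xi^2)$. Then $1+Q/\delta\le20\eta Q\xi^2$, so

$$w:=\frac W\eta\le\frac\xi{\xi-1}(\xi+1+3\ln\xi)\le\xi+4+6\ln\xi\le5.3\,\xi.$$

By (9), and because $\xi\ge2$, the ratio is at most

$$\frac{\eta w}{1-w/(19\xi^2)}\le\eta(w+2)\le\eta f(\xi).$$

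For the last claim of Theorem 3.3, take $\eta=1$ and $\theta=\delta=\epsilon$. Since $-\ln(1-\epsilon)\le\epsilon+\epsilon^2$, we get $W\le1+2\epsilon$. Then (9) gives $\mathbb E[\mathrm{NPA}]\ge(1-3\epsilon)\mathrm{ON}$. □

### A.3.5 PROOF OF THEOREM 4.2

**Upper bound.** Let $P_t=\mathbb E[\hat v\mid\mathcal F_t]$, $\kappa=1+\ln R$ and $s=\max\{1,\sqrt{\ln R}\}$. An item of unit value $v$ at stage $t$ is *low* if $v<P_t/(2\kappa)$, *high* if $v>e^sP_t$, and *middle* otherwise. We bound the reward of the optimal policy from each class.

*Low items.* By the tower property and the capacity constraint, these contribute at most $\mathbb E[\hat v]/(2\kappa)$. Lemma 2.1(a) gives $\mathbb E[\hat v]\le\mathbb E[\mathrm{OPT}]\le\kappa\,\mathrm{ON}$. So they contribute at most $\mathrm{ON}/2$.

*Middle items.* Run `TA` on these items with unit values $v/P_t\in[1/(2\kappa),e^s]$. On every outcome, it is $c_1$-competitive in these values, where $c_1=1+s+\ln(2\kappa)$. Multiply this inequality by $\hat v$ and take expectations. The tower property restores the original values for both `TA` and the optimal policy. So this rule earns at least a $1/c_1$ fraction of the middle contribution.

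*High items.* Split these, in arrival order, into minimal groups of weight at least 1 and a remainder of weight below 1. Each group has weight below 2. Let $u_j$ be the lowest unit value in group $j$.

Once group $j$ has arrived, $\hat v\ge u_j$ is certain, so $P_t\ge u_j$. Hence $u_{j+1}>e^su_j$, and there are at most $s+1$ groups. The high items therefore weigh at most $c_2=2s+3$ in total, and accepting a $1/c_2$ fraction of each is feasible.

Mixing the two rules in the proportion $c_1:c_2$ gives ratio at most $2(c_1+c_2)=O(s)$.

**Lower bound.** We may assume $R\ge2$. Let $q=\lfloor\sqrt{\log_2R}\rfloor$ and $G=2^q$. Draw independent $Z,J\in[q]$ with

$$\Pr(Z\ge j)=G^{1-j},\qquad\Pr(J\ge j)=2^{1-j}.$$

The items are as follows.

- If $Z\ge j$, stage $2j-1$ offers an *anchor* of weight 1 and unit value $G^{j-1}$.
- If $\min\{Z,J\}\ge j$, stage $2j$ offers a *bonus* of weight $1/2$ and unit value $2^jG^{j-1}$.

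All unit values lie in $[1,R]$. Let $\mathcal F_t$ be generated by $J$ and the batches so far. Accepting only bonus $J$ earns $\mathbb E[2^{J-1}]=(q+1)/2$.

The only item that can have unit value above $G^{Z-1}$ is bonus $Z$, whose weight is $1/2$. Thus $\hat v=G^{Z-1}$. Since $Z$ is independent of $J$, the conditional law of $\hat v$ is determined by the batches so far. A policy in Model III therefore has depth 0.

Fix such a policy and condition on $J$. The weight it accepts from anchor $j$, if that anchor appears, is a fixed number. These numbers sum to at most 1, by feasibility when $Z=q$. So anchors earn at most 1 in expectation.

Only one history leads to bonus $j$, so the weight $b_j$ accepted from it is also fixed. Feasibility when $Z=J=q$ gives $\sum_jb_j\le1$. Bonuses earn

$$\sum_jb_j\cdot2^jG^{j-1}\cdot G^{1-j}2^{1-j}\le2.$$

The ratio is therefore at least $(q+1)/6$. □
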